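# A POINTWISE NEWTON METHOD OF POLYLOGARITHMIC COMPLEXITY FOR A CLASS OF SINGULAR OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex linear-quadratic control problems with bounds on the control. The system is either time invariant with one input, or satisfies a relative degree condition. We prove that a smoothed projected Newton method reduces the error in the cost to $\varepsilon$, from any feasible starting point, in $O(\log^8(1/\varepsilon))$ steps. Each step consists of pointwise operations and linear differential equations of fixed dimension. No strict complementarity, Legendre–Clebsch condition or switching structure is assumed, so bang-bang, singular and chattering controls are included. The bound is uniform in the Tikhonov parameter and holds for quadrature discretizations on arbitrary meshes. A local version holds for nonlinear control-affine problems with one input under a coercivity condition in Goh's norm.

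**Key words.** projected Newton iteration, singular control, mesh independence, complexity

**AMS(MOS) subject classifications.** 49M15, 49N10, 65J15, 65K10, 90C60

## 1. Introduction.

A linear-quadratic control problem without constraints is solved by one linear two point boundary value problem. This paper asks how many linear problems are needed when the control is subject to bounds.

Newton's method has been extended to bounds in two ways. One can minimize a quadratic model over the feasible set, which leaves a constrained problem to be solved in every step. Or one can estimate the active set, solve a linear problem and project, as Bertsekas [5] proposed. Kelley and Sachs [13] carried the second approach over to function space. They treat a time $t$ as active when the switching function $|H_u(t)|$ exceeds a power of the residual norm. They prove local superlinear convergence under a nondegeneracy condition at the junctions and a second order condition which includes $H_{uu}\ge\tilde\alpha>0$. They also note that the first approach might avoid nondegeneracy, but only by solving constrained subproblems.

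Our goal is a method which solves only linear problems, needs neither condition, and has a global bound on the number of steps. The problems we consider first are

$$\text{minimize } J(u)=\frac12\int_0^T|Cx-z|^2dt+\frac12|C_Tx(T)-z_T|^2+\int_0^T\Big(\frac\alpha2|u|^2+g^Tu\Big)dt \tag{1.1}$$

subject to

$$\dot x=Ax+Bu,\quad x(0)=x_0,\quad u\in U=\{u \mid u_{min}(t)\le u(t)\le u_{max}(t)\}. \tag{1.2}$$

Here $x(t)\in R^N$, $u(t)\in R^m$ and $\alpha\ge0$. All data are bounded Borel functions of $t$, and the components of $u_{min}\le u_{max}$ are bounded by $R$ in absolute value. For $\alpha=0$ the solution may have singular arcs and infinitely many switches [25].

THEOREM 1.1. *Let the relative degree condition, Assumption 2.1, hold. It holds whenever $m=1$ and $A,B,C$ are constant. There is $K_0$, depending only on $A,B,C,C_T,T$, such that for all $\alpha\ge0$, $u_0\in U$ and $\varepsilon\in(0,1]$, Algorithm 5.1 produces $u\in U$ with $J(u)-\min_UJ\le\varepsilon$ after at most*

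$$K_0\,\log\Big(2+\frac{J(u_0)-\min_U J}{\varepsilon}\Big)\,\log^7\Big(\frac{2+R}{\varepsilon}\Big)$$

*Newton steps. Each step requires pointwise operations and a bounded number of linear initial and boundary value problems of fixed dimension. The same bound holds for every quadrature discretization described in Section 2.*

The global bounds known to us for this class are polynomial. Accelerated gradient projection [4] needs $O(\varepsilon^{-1/2})$ steps. Interior point methods [15] need $O(h^{-1/2}\log(1/\varepsilon))$ steps on a mesh of width $h$. For linear programs with this kind of sparsity the total work can be made nearly linear in $1/h$ [9], but the number of path following steps is not reduced.

Fast convergence in function space has been proved under additional hypotheses. For $\alpha>0$, semismooth Newton methods converge locally superlinearly [11] and can be globalized [22]. Their mesh independence is established in [12] under strict complementarity. The interior point method of [24] converges linearly under a coercivity condition. The global rates in [1] are sublinear or depend on a Polyak–Łojasiewicz constant. For $\alpha=0$ there are local results for Newton's method at regular bang-bang controls [23] and for shooting with a prescribed sequence of arcs [3]. In related problems the iteration counts of active set methods do grow with the mesh [18].

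Our method replaces the single threshold of [13] by one that depends on time. The projection is smoothed over a width $\tau(t)$, where

$$\tau(t)^2=\mu\,G(t,t),$$

$G$ is the Green's function of the current Newton system, and $\mu$ decreases geometrically. Since the smoothing in turn determines $G$, Newton's method is applied to the control and to the coefficient of that system together. The analysis rests on Theorem 3.2: for chains of integrators, the normalized Green's function decays exponentially in a distance defined by its own diagonal. The constants depend only on the state dimension, whatever the coefficient may be. This gives sup norm estimates for the Newton step without any information about the active set.

Several ingredients come from elsewhere. Smoothing a projection by convolution is due to Chen and Mangasarian [7]. Weights built from the diagonal of a projection matrix are used by Vaidya [21] and by Lee and Sidford [14], whose iteration bound is of the order of the square root of the rank. The equations of our path are those of the variational Gaussian approximation [17], and the coercivity in Lemma 3.3 reflects its convexity [6]. Decay of smoothing spline kernels is known for regular designs [16], [20], and Shadrin [19] proved knot independent bounds for spline projections. We also use the exponential weights of Combes and Thomas [8] and Goh's transformation [10].

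Section 2 introduces a model problem and Section 3 proves the decay estimate. Section 4 states and analyzes the Newton iteration. Section 5 proves Theorem 1.1 and a local result for nonlinear problems. Section 6 discusses the assumptions, and Section 7 reduces the steps to linear differential equations.

## 2. Notation.

Let $\omega$ be Lebesgue measure on $[0,T]$ or a quadrature rule $\sum h_i\delta_{t_i}$ with $h_i>0$ and $\sum h_i=T$. We read the state equation as $dx=Ax\,dt+Bu\,d\omega$ and take the last integral in (1.1) with respect to $\omega$. This covers the problem and its discretizations at once.

We regard controls as scalar functions on $\Omega=\{1,\dots,m\}\times[0,T]$. Each of the $m$ *legs* of $\Omega$ carries the measure $\omega$, and points of $\Omega$ are again denoted by $t$ and $s$. Functions are defined everywhere, $\|\cdot\|_\infty$ is the supremum norm, and $\mathcal P$ is the pointwise projection onto the bounds.

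ASSUMPTION 2.1. *One of the following holds.*

(a) *Let $B_j^0$ be the $j$th column of $B$ and $B_j^{i+1}=AB_j^i-\frac{d}{dt}B_j^i$. There are integers $r_j\ge1$ such that $B_j^i$ is Lipschitz continuous for $i<r_j$ and $CB_j^i=0$ for $i<r_j-1$. The matrix $\hat C(t)$ with columns $CB_j^{r_j-1}$ has a left inverse which is bounded on $[0,T]$.*

(b) *$C(t)\Phi_A(t,s)B(s)=0$ for all $s\le t$, where $\Phi_A$ is the transition matrix of $A$.*

For a control $v$ put

$$y_j^1(t)=\int_{[0,t]}v_j\,d\omega,\qquad y_j^{i+1}(t)=\int_0^ty_j^i\,ds.$$

Let $Y=(y_j^i)_{j\le m,\,i\le r_j}$ and $y=(y_j^{r_j})_{j\le m}$. A *model operator of type I* has the form

$$Sv=(y,\,EY(T))\in L^2([0,T];R^m)\oplus R^{l},$$

where $E$ is any matrix with $l$ rows. Its dimension is $n=\sum r_j$. A *model operator of type II* has the form $Sv=Ex(T)$, where $x$ is the response of a linear system of dimension $n$ with bounded coefficients and zero initial state. We write

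$$\|v\|_\alpha^2=\|Sv\|^2+\alpha\int_\Omega v^2d\omega .$$

LEMMA 2.1. *Let Assumption 2.1 hold. There are a model operator $S$ and constants $0<m_0\le1\le M$, determined by $A,B,C,C_T,T$, such that*

$$m_0\|v\|_\alpha^2\le J''(v,v)\le M\|v\|_\alpha^2\quad\text{for all }v.$$

*Proof.* Let $x$ be the response to $v$ with zero initial state. In case (b) take $Sv=C_Tx(T)$. In case (a) put $\xi=x-\sum_j\sum_{i<r_j}B_j^iy_j^{i+1}$. The product rule gives

$$\dot\xi=A\xi+\sum_jB_j^{r_j}y_j^{r_j},\quad \xi(0)=0,\qquad Cx=C\xi+\hat Cy .$$

By Gronwall's inequality, $\|\xi\|_\infty$ and $\|Cx\|_{L^2}$ are bounded by multiples of $\|y\|_{L^2}$. Solving the last equation for $y$ and substituting in the first bounds $\|\xi\|_\infty$ and $\|y\|_{L^2}$ by multiples of $\|Cx\|_{L^2}$. Finally define $E$ by $EY(T)=C_T\sum_j\sum_{i<r_j}B_j^i(T)y_j^{i+1}(T)$. Then $C_Tx(T)=C_T\xi(T)+EY(T)$, and both inequalities follow. □

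Every model operator can be written as $Sv=\int_\Omega v(t)k(t)\,d\omega$, with $k$ a bounded function into a Hilbert space. We set $(S^*\eta)(t)=\langle k(t),\eta\rangle$ and $K=S^*S$. Until the end of Section 3 we assume that $k(t)\ne0$ for all $t$. The algorithm will enforce this.

For a bounded function $D>0$ define

$$\mathcal A=I+SDS^*,\qquad G=S^*\mathcal A^{-1}S,\qquad G(t,s)=\langle k(t),\mathcal A^{-1}k(s)\rangle,\qquad V(t)=G(t,t).$$

Then

$$G=K-KDG. \tag{2.1}$$

We normalize the kernel and the measure by

$$\gamma(t,s)=\frac{G(t,s)}{\sqrt{V(t)V(s)}},\qquad d\lambda=DV\,d\omega,\qquad (\Gamma_ib)(t)=\int_\Omega\gamma(t,s)^i\,b(s)\,d\lambda(s),\quad i=1,2.$$

The inner product and norm of $L^2(\lambda)$ are $(\cdot,\cdot)$ and $\|\cdot\|_2$.

LEMMA 2.2. *We have $|\gamma|\le1$, $\lambda(\{t\})\le1$, and $0\le\Gamma_i\le I$ on $L^2(\lambda)$. Moreover*

$$\|\Gamma_2b\|_\infty^2\le(b,\Gamma_2b). \tag{2.2}$$

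*If $\|b\|_\infty\le1/2$ and $V_+$ belongs to the weight $D(1+b)$, then*

$$\|V_+/V-1+\Gamma_2b\|_\infty\le2\|b\|_\infty^2. \tag{2.3}$$

*Proof.* The unit vectors $e(t)=V(t)^{-1/2}\mathcal A^{-1/2}k(t)$ satisfy

$$\gamma(t,s)=\langle e(t),e(s)\rangle,\qquad \int e\otimes e\,d\lambda=I-\mathcal A^{-1}\le I. \tag{2.4}$$

This gives $0\le\Gamma_1\le I$ and $\int\gamma(t,s)^2d\lambda(s)\le1$. The latter implies $\lambda(\{t\})\le1$ and, by Schur's test, $\|\Gamma_2\|\le1$.

Let $\mathcal B=\int b\,e\otimes e\,d\lambda$. Then $(\Gamma_2b)(t)=\langle e(t),\mathcal Be(t)\rangle$, and $(b,\Gamma_2b)$ is the squared Hilbert–Schmidt norm of $\mathcal B$. Hence $\Gamma_2\ge0$ and (2.2) holds. Finally $\|\mathcal B\|\le\|b\|_\infty$ and $V_+/V=\langle e,(I+\mathcal B)^{-1}e\rangle$, which proves (2.3). □

In Sections 3 and 4, $\lesssim$ denotes an inequality up to a factor that depends only on $n$.

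## 3. Localization of the Green's Function.

Let $S$ be of type I. For $\eta=(\eta_0,\eta_T)$, the function $\sigma=S^*\eta$ is determined on the $j$th leg by

$$\sigma_j^{(r_j)}=(-1)^{r_j}\eta_{0,j},\qquad (-1)^{i-1}\sigma_j^{(i-1)}(T)=(E^T\eta_T)_{j,i},\quad 1\le i\le r_j. \tag{3.1}$$

We may therefore identify $\eta$ with a pair $(\sigma,\eta_T)$ in which $\sigma_j\in H^{r_j}(0,T)$ and the terminal conditions in (3.1) hold. The quadratic form of $\mathcal A$ becomes the energy

$$\mathcal E(\eta)=|\eta_T|^2+\sum_j\int_0^T(\sigma_j^{(r_j)})^2dt+\int_\Omega\sigma^2D\,d\omega,$$

and $V(t)=\sup\{\sigma(t)^2\mid\mathcal E(\eta)\le1\}$.

For an open interval $I$ in the $j$th leg write $r=r_j$ and

$$\mathcal E_I(\sigma)=\int_I(\sigma^{(r)})^2dt+\int_I\sigma^2D\,d\omega .$$

Fix a smooth function from $[0,1]$ to $[0,1]$ which is $0$ near one end and $1$ near the other. A *cutoff* on $I$ is an affine copy of it, in either orientation.

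LEMMA 3.1. *If $\lambda(I)>2r$, then $\mathcal E_I(\chi\sigma)\lesssim\mathcal E_I(\sigma)$ for every cutoff $\chi$ on $I$ and every $\sigma\in H^r(I)$.*

*Proof.* Atoms of $\lambda$ have mass at most one, so the support of $D\omega$ in $I$ has at least $r$ points. Hence $\mathcal E_I^{1/2}$ is an equivalent Hilbert norm on $H^r(I)$. Let $\ell_t$ represent evaluation at $t\in\bar I$ in this norm, and let $p(t)$ be the norm of $\ell_t$. Then $p$ is continuous and positive, and $V\le p^2$. Therefore

$$\int_Ip^2D\,d\omega>2r. \tag{3.2}$$

An affine change of variable, with $D\omega$ multiplied by $|I|^{2r-1}$, preserves (3.2) and the assertion. So let $I=(0,1)$.

Choose $t_1,\dots,t_r\in[0,1]$ to maximize $\prod_{i<i'}|t_i-t_{i'}|\big/\prod_ip(t_i)$. Put $\pi_i(t)=\prod_{i'\ne i}(t-t_{i'})$ and $\kappa_i=|\pi_i(t_i)|/p(t_i)$. Replacing $t_i$ by $t$ shows that

$$|\pi_i(t)|\le\kappa_i\,p(t).$$

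The interpolation error $\tilde\sigma=\sigma-\sum_i\sigma(t_i)\pi_i/\pi_i(t_i)$ has $r$ zeros. By Rolle's theorem $\tilde\sigma^{(r-1)}$ has a zero, and so $\|\tilde\sigma^{(r-1)}\|_\infty\le\|\sigma^{(r)}\|_{L^2}$. Since $\tilde\sigma$ vanishes at the $r-1$ zeros of $\pi_i$, the usual remainder formula gives

$$|\tilde\sigma(t)|\le|\pi_i(t)|\,\mathcal E_I(\sigma)^{1/2}\quad\text{for each }i. \tag{3.3}$$

Suppose that some $\kappa_i\le1/2$. Then (3.3) says that every $\ell_t$ lies within $p(t)/2$ of the span of $\ell_{t_1},\dots,\ell_{t_r}$. If $\varphi_1,\dots,\varphi_r$ is an orthonormal basis of this span, then $p(t)^2\le\frac43\sum_i\varphi_i(t)^2$. As $\int_I\varphi_i^2D\,d\omega\le1$, this contradicts (3.2).

Thus all $\kappa_i>1/2$. From $|\sigma(t_i)|\le p(t_i)\mathcal E_I(\sigma)^{1/2}$, $|\pi_i|\le1$ and (3.3) we obtain

$$\|\sigma\|_\infty\le(2r+1)\,\mathcal E_I(\sigma)^{1/2}.$$

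Interpolation of the intermediate derivatives gives $\|\sigma\|_{H^r}^2\lesssim\mathcal E_I(\sigma)$. Leibniz's rule and $|\chi|\le1$ complete the proof. □

THEOREM 3.2. *There is $\kappa\in(0,1]$, depending only on $n$, with the following property. For every model operator of dimension $n$ and every weight $D$ there is a bounded pseudometric $d$ on $\Omega$ such that*

$$|\gamma(t,s)|\lesssim e^{-\kappa d(t,s)},\qquad\int_\Omega e^{-\nu d(t,s)}d\lambda(s)\lesssim\frac1\nu\quad(0<\nu\le1). \tag{3.4}$$

*Proof.* For type II, taking the trace in (2.4) gives $\lambda(\Omega)\le n$, and we set $d=0$.

For type I, view $\Omega$ as a star whose legs are joined at $T$. For $t$ in some leg let $\Lambda(t)$ be the $\lambda$-measure of $(t,T]$ in that leg. Put $d(t,s)=|\Lambda(t)-\Lambda(s)|$ for points in the same leg, and $d(t,s)=\Lambda(t)+\Lambda(s)$ otherwise. A ball of radius $x$ has measure at most $m(2x+1)$. This gives the second estimate.

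Fix $t$ and $s$. Since atoms have mass at most one, we can cut consecutive half open intervals with mass in $[2n+2,2n+3]$ from each leg of the path between them. Their interiors have mass greater than $2n$. We obtain disjoint open intervals $I_1,\dots,I_q$, ordered from $t$ to $s$, to which Lemma 3.1 applies, with $q\ge d(t,s)/(2n+3)-2$. As $|\gamma|\le1$, we may assume $q\ge1$.

Let $\eta=\mathcal A^{-1}k(t)$, so that $\sigma=G(\cdot,t)$. The bilinear form of $\mathcal E$ satisfies $\mathcal E(\eta,\eta')=(S^*\eta')(t)$ for all $\eta'$. Removing $I_i$ splits the star in two. Let $e_i$ be the energy of $\eta$ on the part containing $s$, where $|\eta_T|^2$ is assigned to the part containing the center. With $e_0=\mathcal E(\eta)=V(t)$ we have $\mathcal E_{I_i}(\sigma)\le e_{i-1}-e_i$.

Let $\chi_i$ be a cutoff on $I_i$, extended by $0$ on the side of $t$ and by $1$ on the side of $s$. It is constant near the center, so $\eta_i=(\chi_i\sigma,\chi_i(T)\eta_T)$ satisfies the terminal conditions. Therefore

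$$0=(\chi_i\sigma)(t)=\mathcal E(\eta,\eta_i)=e_i+\mathcal E_{I_i}(\sigma,\chi_i\sigma).$$

By Lemma 3.1, $e_i\lesssim e_{i-1}-e_i$. Hence $e_i\le\vartheta e_{i-1}$ with $\vartheta<1$ depending only on $n$. Finally,

$$G(s,t)^2=(\chi_q\sigma)(s)^2\le V(s)\,\mathcal E(\eta_q)\lesssim V(s)\,e_{q-1}\le\vartheta^{q-1}V(s)V(t).\qquad\square$$

In particular $\|\Gamma_1f\|_\infty\lesssim\|f\|_\infty$. We next apply the theorem to the equation which will determine the Newton step.

LEMMA 3.3. *Let $L\ge1$ and let $\beta_1,\beta_2$ be functions with*

$$|\beta_1|\lesssim L^{1/2},\qquad|\beta_2|\lesssim L,\qquad\beta_2-\beta_1^2\ge-1. \tag{3.5}$$

*Put $\mathcal M=\beta_2-\beta_1\Gamma_1\beta_1$. For each bounded $f$ the equation*

$$b+\tfrac12\mathcal M\Gamma_2b=f \tag{3.6}$$

*has a unique bounded solution, and*

$$\|\Gamma_2b\|_\infty\lesssim L\|f\|_\infty,\qquad\|b\|_\infty\lesssim L^2\|f\|_\infty .$$

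*Proof.* The norm of $\mathcal M$ is $\lesssim L$, both on $L^2(\lambda)$ and on bounded functions. Since $\Gamma_1\le I$, we have $\mathcal M\ge-I$. Let $b\in L^2(\lambda)$ solve (3.6) and set $w=\Gamma_2b$. Then $\|w\|_2^2\le(b,w)$, and testing with $w$ gives

$$\tfrac12(b,w)\le(f,w)\le\|f\|_2\,(b,w)^{1/2}.$$

With (2.2) and (3.6) it follows that

$$\|\Gamma_2b\|_\infty\le2\|f\|_2,\qquad\|b\|_2\lesssim L\|f\|_2. \tag{3.7}$$

As $\Gamma_2$ is compact, (3.6) is uniquely solvable in $L^2(\lambda)$. The solution is bounded if $f$ is.

Fix $t_0$ and let $\psi=e^{-\nu d(t_0,\cdot)}$ with $\nu\le\kappa/4$. By (3.4), the kernel of $\psi\Gamma_i\psi^{-1}-\Gamma_i$ is bounded by

$$|\gamma|\,(e^{\nu d}-1)\lesssim\nu e^{-\kappa d/2}.$$

This operator therefore has norm $\lesssim\nu$ on $L^2(\lambda)$, and also from $L^2(\lambda)$ to bounded functions. Consequently $\psi b$ solves (3.6) with a right side $\tilde f$ for which

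$$\|\tilde f-\psi f\|_2\lesssim\nu L\|\psi b\|_2\lesssim\nu L^2\|\tilde f\|_2 .$$

Let $\nu$ be a sufficiently small multiple of $L^{-2}$. Then $\|\tilde f\|_2\le2\|\psi f\|_2\lesssim\nu^{-1/2}\|f\|_\infty\lesssim L\|f\|_\infty$. By (3.7),

$$|(\Gamma_2b)(t_0)|\lesssim|(\Gamma_2(\psi b))(t_0)|+\nu\|\psi b\|_2\lesssim\|\tilde f\|_2\lesssim L\|f\|_\infty .$$

The bound for $b$ now follows from (3.6). □

## 4. The Algorithm.

In this section we solve the model problem

$$\text{minimize } Q(u)=\tfrac12\|u\|_\alpha^2+\int_\Omega gu\,d\omega\quad\text{over }u\in U \tag{4.1}$$

to a tolerance $\varepsilon\in(0,1]$. Set

$$\Theta=\max\{2,\,R,\,\omega(\Omega),\,1+\sup_t\|k(t)\|^2\},\qquad\delta=\varepsilon\Theta^{-6},\qquad L=\log(2/\delta^2)\ge2.$$

We append the component $\delta\int_\Omega u\,d\omega$ to $Su$. For type I this adds a row to $E$, and for type II it adds a state. In the rest of this section $S,k,K,G$ refer to the enlarged operator, while $Q$ keeps its meaning. Now $\delta^2\le\|k(t)\|^2\le\Theta$.

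For each $t$, which we suppress, and real $\sigma$ define

$$P_0(\sigma)=\mathcal P\Big(\frac{\sigma-g}{\alpha+\delta}\Big),\qquad P(\sigma)=P_0(\sigma)+\delta\sigma .$$

Then $\delta\le P'\le2/\delta$. With a standard normal variable $\xi$ and $\tau>0$ put

$$\Pi(\sigma,\tau)=\mathbb E\,P(\sigma+\tau\xi),\qquad W=\Pi_\sigma,\qquad\beta_1=\frac{\tau W_\sigma}W,\qquad\beta_2=\frac{\tau W_\tau}W .$$

LEMMA 4.1. *The functions $\beta_1,\beta_2$ satisfy (3.5). If $\zeta=L^{1/2}|X|+L|Z|\le1$, then*

$$\begin{aligned}|\Pi(\sigma+\tau X,\tau+\tau Z)-\Pi-W\tau(X+\beta_1Z)|&\lesssim W\tau L^{-1/2}\zeta^2,\\ |W(\sigma+\tau X,\tau+\tau Z)-W(1+\beta_1X+\beta_2Z)|&\lesssim W\zeta^2,\end{aligned}$$

*where omitted arguments are $(\sigma,\tau)$.*

*Proof.* Write $P'$ for $P'(\sigma+\tau\xi)$, so that $W=\mathbb EP'\ge\delta$. Splitting at $\xi^2=4L$ gives, for $i\le4$,

$$\mathbb E|\xi|^iP'\le(4L)^{i/2}W+\frac2\delta\,e^{-L}\,\mathbb E|\xi|^ie^{\xi^2/4}\lesssim L^{i/2}W.$$

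Differentiating the Gaussian density shows that $\tau^{i+j}\partial_\sigma^i\partial_\tau^jW=\mathbb E\,p_{ij}(\xi)P'$, where $p_{ij}$ is a polynomial of degree $i+2j$. Hence

$$\tau^{i+j}|\partial_\sigma^i\partial_\tau^jW|\lesssim L^{i/2+j}W,\qquad i+j\le2. \tag{4.2}$$

Here $p_{10}=\xi$ and $p_{01}=\xi^2-1$. Thus $\beta_2+1-\beta_1^2$ is the variance of $\xi$ under the probability density $P'/W$, and (3.5) follows.

By (4.2), $W$ changes by at most a constant factor on the segment from $(\sigma,\tau)$ to $(\sigma+\tau X,\tau+\tau Z)$. Also $\Pi_\tau=\mathbb E\,\xi P'=\tau W_\sigma$, so the second derivatives of $\Pi$ are $W_\sigma$, $W_\tau$ and $W_\sigma+\tau W_{\sigma\tau}$. Taylor's theorem and (4.2) give both estimates. □

An iterate is a triple $(u,D,\mu)$. It determines

$$\sigma=-Ku,\qquad\tau=\sqrt{\mu V},\qquad F_1=\frac{u-\Pi(\sigma,\tau)}{D\tau},\qquad F_2=1-\frac{W(\sigma,\tau)}D .$$

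We measure its residual by $\rho=\max\{L^{1/2}\|F_1\|_\infty,\|F_2\|_\infty\}$. The algorithm takes one Newton step for the equations $u=\Pi$ and $D=W$, and then reduces $\mu$.

ALGORITHM 4.1. *Algorithm* `smooth_newt`$(Q,U,\varepsilon)$. *Choose $c>0$ and let $\theta=cL^{-6}$.*

1. Set $u=0$, $D=\delta$ and $\mu=\delta^{-6}\theta^{-2}$.
2. Solve for $a$ and $b$ the linear system

$$\begin{gathered}a-\beta_1Z_0=-F_1,\qquad b-\beta_1X-\beta_2Z_0=-F_2,\\ X=-\Gamma_1a,\qquad Z_0=-\tfrac12\Gamma_2b.\end{gathered} \tag{4.3}$$

3. Replace $(u,D,\mu)$ by $u_+=u+D\tau(a+X)$, $D_+=D(1+b)$ and $\mu_+=(1-\theta)\mu$.
4. If $\mu>\delta^4$, go to step 2. Otherwise return $\hat u=P_0(\sigma)$.

LEMMA 4.2. *There are $c_1\in(0,1/2]$ and $C_1\ge1$, depending only on $n$, with the following property. If $\rho\le c_1L^{-5}$ and $\theta\le c_1L^{-1}$, then (4.3) is uniquely solvable, $\|b\|_\infty\le1/2$, and*

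$$\rho_+\le C_1(L^5\rho^2+L\theta).$$

*Proof.* Substituting $a=-F_1-\frac12\beta_1\Gamma_2b$ in the second equation yields (3.6) with $f=\beta_1\Gamma_1F_1-F_2$. Since $\|f\|_\infty\lesssim\rho$, Lemma 3.3 gives unique solvability and

$$\|Z_0\|_\infty\lesssim L\rho,\qquad\|b\|_\infty\lesssim L^2\rho,\qquad\|X\|_\infty\lesssim\|a\|_\infty\lesssim L^{3/2}\rho .$$

By the definitions, $\tau X=-G(D\tau a)$. Then (2.1) gives $\tau X=-K(D\tau(a+X))$, that is,

$$\sigma_+=\sigma+\tau X.$$

Write $\tau_+=\tau(1+Z)$. For small $c_1$ we have $\|b\|_\infty\le1/2$, and (2.3) yields

$$|Z-Z_0|\lesssim L^4\rho^2+\theta,\qquad\zeta=L^{1/2}|X|+L|Z|\lesssim L^2\rho+L\theta .$$

Reduce $c_1$ so that $\zeta\le1$. Using $W=D(1-F_2)$, (4.3) and Lemma 4.1, we find

$$\begin{aligned}\frac{u_+-\Pi(\sigma_+,\tau_+)}{D\tau}&=F_2(X+\beta_1Z)-\beta_1(Z-Z_0)+O(L^{-1/2}\zeta^2),\\ \frac{D_+-W(\sigma_+,\tau_+)}{D}&=F_2(\beta_1X+\beta_2Z)-\beta_2(Z-Z_0)+O(\zeta^2).\end{aligned}$$

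Since $D_+\ge D/2$ and $\tau_+\ge\tau/2$,

$$\rho_+\lesssim\rho\|\zeta\|_\infty+L\|Z-Z_0\|_\infty+\|\zeta\|_\infty^2\lesssim L^5\rho^2+L\theta.\qquad\square$$

THEOREM 4.3. *There is $c>0$, depending only on $n$, for which Algorithm 4.1 is well defined and returns $\hat u\in U$ with $Q(\hat u)\le\min_UQ+\varepsilon$. The number of steps is $\lesssim\log^7(\Theta/\varepsilon)$, whatever $\alpha\ge0$ and $g$ are.*

*Proof.* Put $\bar\rho=2C_1L\theta=2C_1cL^{-5}$. Choose $c$ so that $2C_1c\le c_1$ and $4C_1^2c\le1$. By Lemma 4.2, $\rho\le\bar\rho$ implies $\rho_+\le\bar\rho$.

At the start $\sigma=0$ and $\|\mathcal A\|\le1+\delta\Theta^2\le2$, so $V\ge\delta^2/2$. Moreover

$$|\Pi(0,\tau)|=|\mathbb EP_0(\tau\xi)|\le R,\qquad|W(0,\tau)-\delta|=\tau^{-1}|\mathbb E\,\xi P_0(\tau\xi)|\le R/\tau .$$

Thus $|F_1|$ and $|F_2|$ are at most $R/(\delta\tau)\le\sqrt2\,\Theta\delta\theta\le\theta$. It follows that $\rho\le\bar\rho\le1/2$ for all iterates. The number of steps is at most $1+\theta^{-1}\log(\delta^{-10}\theta^{-2})\lesssim L^7$.

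At termination $\tau\le\delta^2\Theta^{1/2}$ and $D\le2W\le4/\delta$. Hence $|u-\Pi|\le2\tau/\delta$ and $|\Pi-P(\sigma)|\le2\tau/\delta$, so that

$$u=\hat u+\delta\sigma+w,\qquad\|w\|_\infty\le4\delta\Theta^{1/2}.$$

We have $\|\sigma\|_\infty\le\Theta^{1/2}\|Su\|$ and

$$\|Su\|^2=-\int\sigma u\,d\omega\le\int|\sigma|\,|\hat u+w|\,d\omega\le2\Theta^2\|\sigma\|_\infty .$$

Therefore $\|\sigma\|_\infty\le2\Theta^3$, $\|u-\hat u\|_\infty\le3\delta\Theta^3$ and $\|S(u-\hat u)\|\le3\delta\Theta^{9/2}$.

Let $\ell(v)=\frac12(\alpha+\delta)v^2+gv$ and $Q_\delta(v)=\frac12\|Sv\|^2+\int\ell(v)\,d\omega$. On $U$ we have $0\le Q_\delta-Q\le\delta\Theta^3$. The control $\hat u$ minimizes $\ell(v)-\sigma v$ pointwise within the bounds. So for every $v\in U$,

$$Q_\delta(v)\ge\int(\ell(v)-\sigma v)\,d\omega-\tfrac12\|Su\|^2\ge Q_\delta(\hat u)-\tfrac12\|S(u-\hat u)\|^2 .$$

Thus $Q(\hat u)-\min_UQ\le\frac92\delta^2\Theta^9+\delta\Theta^3\le\varepsilon$. □

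## 5. Application to Control Problems.

We pass from the model problem to $J$ by gradient projection in the norm $\|\cdot\|_\alpha$.

ALGORITHM 5.1. *Algorithm* `outer`$(J,u_0,\varepsilon)$. *Given $0<m_0\le M$ with $M\ge1$, let $q=m_0^2/(3M^2)$. For $i=0,1,\dots$:*

1. Apply Algorithm 4.1, with tolerance $q\varepsilon/(2M)$, to $Q_i(v)=\frac12\|v\|_\alpha^2+M^{-1}J'(u_i)v$ on $U-u_i$.
2. With the result $v_i$, set $u_{i+1}=u_i+v_i$.

LEMMA 5.1. *Let $u^*\in U$ and $0<\varrho\le\infty$. Assume that for all $u,w\in U$*

$$|J(w)-J(u)-J'(u)(w-u)|\le\tfrac M2\|w-u\|_\alpha^2, \tag{5.1}$$

$$J'(u)(u-u^*)\ge m_0\|u-u^*\|_\alpha^2\quad\text{if }\|S(u-u^*)\|\le\varrho. \tag{5.2}$$

*Let $\Delta_i=J(u_i)-J(u^*)$. If $\|S(u_0-u^*)\|<\varrho$ and $\max\{\Delta_0,\varepsilon\}<m_0\varrho^2/2$, then*

$$\tfrac{m_0}2\|u_i-u^*\|_\alpha^2\le\Delta_i\le(1-q)^i\Delta_0+\varepsilon/2 .$$

*Proof.* Integrating (5.2) along segments from $u^*$ gives

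$$J(u)-J(u^*)\ge\tfrac{m_0}2\|u-u^*\|_\alpha^2\quad\text{if }\|S(u-u^*)\|\le\varrho. \tag{5.3}$$

Suppose that $\|S(u_i-u^*)\|<\varrho$ and $\Delta_i\le\max\{\Delta_0,\varepsilon\}$. Let $d_i=J'(u_i)(u_i-u^*)$. By (5.1) and (5.2), $\Delta_i\le\frac{3M}{2m_0}d_i$. The feasible step $v=\frac{m_0}M(u^*-u_i)$ satisfies $MQ_i(v)\le-\frac{m_0}{2M}d_i\le-q\Delta_i$. Hence

$$\Delta_{i+1}\le\Delta_i+MQ_i(v_i)\le(1-q)\Delta_i+q\varepsilon/2 .$$

By (5.1) and the convexity of $Q_i$, we have $J-J(u^*)\le\max\{\Delta_0,\varepsilon\}$ on the whole segment from $u_i$ to $u_{i+1}$. By (5.3) this segment cannot meet the set $\|S(u-u^*)\|=\varrho$. This completes the induction. □

*Proof of Theorem 1.1.* A minimizer $u^*$ exists by convexity and weak compactness, and $J'(u^*)(u-u^*)\ge0$ on $U$. Lemma 2.1 therefore gives (5.1) and (5.2) with $\varrho=\infty$. By Lemma 5.1, $\Delta_i\le\varepsilon$ once $i\ge q^{-1}\log(2+2\Delta_0/\varepsilon)$. In each inner problem the bounds are at most $2R$ in absolute value, so $\Theta$ is at most $2+R$ times a constant determined by $A,B,C,C_T,T$. Theorem 4.3 gives the count. The form of the steps is established in Proposition 7.1. □

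By (5.3) and Lemma 2.1, the $L^2$ errors in $Cx$ and in $\sqrt\alpha\,u$ are $O(\sqrt\varepsilon)$. For $\alpha\in(0,1]$, the control itself is thus found to accuracy $\varepsilon$ in $O(\log^8(2/(\alpha\varepsilon)))$ steps.

We now turn to nonlinear problems with one input, with $\omega$ equal to Lebesgue measure:

$$\text{minimize } J(u)=\phi(x(T))+\frac\alpha2\int_0^Tu^2dt,\qquad\dot x=f_0(x)+uf_1(x),\quad x(0)=x_0,\quad u\in U. \tag{5.4}$$

Smooth time dependence and running costs affine in $u$ are included by adding states. We use Goh's norm, given by $Sv=(y,Ey(T))$ with $y(t)=\int_0^tv\,ds$. Here $E=0$ if $\phi'f_1\equiv0$, and $E=1$ otherwise. Let $H_u^*\in L^\infty$ represent $J'(u^*)$.

ASSUMPTION 5.1. *The functions $f_0,f_1,\phi$ are $C^4$, and the feasible trajectories lie in a compact set. The control $u^*\in U$ satisfies $H_u^*(u-u^*)\ge0$ a.e. for all $u\in U$. There are $\tilde\eta>0$ and $m_1\in(0,1]$ such that*

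$$J''(u^*)(v,v)\ge m_1\|v\|_\alpha^2$$

*for all $v\in L^\infty$ which vanish where $|H_u^*|>\tilde\eta$.*

THEOREM 5.2. *Let $\alpha\ge0$ and let Assumption 5.1 hold. There are $m_0,M,K_1>0$ and $\varepsilon_0\in(0,1/2)$ with the following property. If $u_0\in U$, $\|u_0-u^*\|_{L^1}\le\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$, then Algorithm 5.1 produces $u\in U$ with*

$$\tfrac{m_0}2\|u-u^*\|_\alpha^2\le J(u)-J(u^*)\le\varepsilon .$$

*It uses at most $K_1\log^8(1/\varepsilon)$ Newton steps and $K_1\log(1/\varepsilon)$ integrations of the state and adjoint equations.*

*Proof.* We verify (5.1) and (5.2). We may assume that $f_0$ and $f_1$ have compact support. Let $\Psi_s$ be the flow of $f_1$, let $y_u(t)=\int_0^tu\,ds$, and put $\xi=\Psi_{-y_u}(x)$. Then

$$\dot\xi=\tilde f(\xi,y_u),\qquad\tilde f(\xi,s)=\Psi_s'(\xi)^{-1}f_0(\Psi_s(\xi)).$$

The first term of $J$ becomes $J_0(u)=\tilde\phi(\xi(T),y_u(T))$, with $\tilde\phi(\xi,s)=\phi(\Psi_s(\xi))$. Both $\tilde f$ and $\tilde\phi$ are $C^3$, and $\tilde\phi$ does not depend on $s$ if $E=0$.

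For a direction $v$ with primitive $y$, let $\xi_v$ and $\pi$ solve

$$\dot\xi_v=\tilde f_\xi\xi_v+\tilde f_sy,\quad\xi_v(0)=0,\qquad-\dot\pi=\tilde f_\xi^T\pi,\quad\pi(T)=\tilde\phi_\xi^T .$$

The second variation is

$$J_0''(u)(v,v)=\tilde\phi''[(\xi_v(T),y(T))]^2+\int_0^T\pi^T\tilde f''[(\xi_v,y)]^2dt .$$

All coefficients here are bounded for $u\in U$, and they are Lipschitz functions of $y_u$ in the sup norm. Gronwall's inequality gives a constant $C_2$ such that

$$\begin{aligned}|J_0''(u)(v,v)|&\le C_2\|Sv\|^2,\\ |(J_0''(u)-J_0''(u^*))(v,v)|&\le C_2\|y_u-y_{u^*}\|_\infty\|Sv\|^2 .\end{aligned} \tag{5.5}$$

The first estimate proves (5.1) with $M=\max\{1,C_2\}$.

Now let $v=u-u^*$ with $u\in U$. Then

$$\|y\|_\infty^3\le3\int_0^Ty^2|v|\,dt\le6R\|Sv\|^2. \tag{5.6}$$

Write $v=v_1+v_2$, where $v_2$ is the restriction of $v$ to $\{|H_u^*|>\tilde\eta\}$. Then $\tilde\eta\|v_2\|_{L^1}\le J'(u^*)v$. The right side tends to zero as $\|Sv\|\to0$, uniformly for $u\in U$. To see this, approximate $H_u^*$ in $L^1$ by a smooth function, integrate by parts and use (5.6).

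By Assumption 5.1, (5.5), Young's inequality and $\|Sv_2\|^2\le(T+1)\|v_2\|_{L^1}^2$, there is $C_3$ with

$$J''(u^*)(v,v)\ge\tfrac{m_1}2\|v_1\|_\alpha^2+\|v_2\|_\alpha^2-C_3\|v_2\|_{L^1}^2\ge\tfrac{m_1}4\|v\|_\alpha^2-C_3\|v_2\|_{L^1}^2 .$$

For small $\|Sv\|$ we have $C_3\|v_2\|_{L^1}\le\tilde\eta$, and therefore

$$J'(u^*)v+J''(u^*)(v,v)\ge\tfrac{m_1}4\|v\|_\alpha^2 .$$

Since $J'(u)v=J'(u^*)v+\int_0^1J''(u^*+sv)(v,v)\,ds$, estimates (5.5) and (5.6) yield (5.2) with $m_0=m_1/8$ and some $\varrho>0$.

Both $S$ and $J$ are continuous on $U$ in the $L^1$ norm. So Lemma 5.1 applies for small $\varepsilon_0$, and Theorem 4.3 gives the count. □

## 6. Assumptions.

Assumption 2.1 concerns only the system, and says nothing about the solution.

LEMMA 6.1. *Assumption 2.1 holds if $m=1$ and $A,B,C$ are constant. It also holds if $B$ is Lipschitz continuous and $CB$ has a bounded left inverse.*

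*Proof.* In the first case $B_1^i=A^iB$. If $CA^iB=0$ for all $i$, then (b) holds. Otherwise (a) holds, with $r_1-1$ the first index for which $CA^iB\ne0$. In the second case take all $r_j=1$. □

The first case includes Fuller's problem, in which $\ddot x=u$, $|u|\le1$ and the cost is $\int x^2dt$. Its solutions switch infinitely often [25]. The second case includes uniformly positive definite state costs with uniformly independent, Lipschitz continuous input directions.

Assumption 5.1 plays the role of the second order condition in [13], which is also imposed where $|H_u^*|$ is small. For $\alpha>0$ it is the usual coercivity in $L^2$. For $\alpha=0$ we have $H_{uu}=0$, and it is a Goh type condition of the kind studied in [2]. Neither Theorem 1.1 nor Theorem 5.2 has a counterpart of the nondegeneracy condition in [13].

Our results do not cover state constraints, or systems with several inputs which violate Assumption 2.1. Lemma 3.1 uses the fact that, on each leg, the weight $D$ acts on one function and not also on its derivatives.

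## 7. Implementation.

Since $P$ is piecewise linear, $\Pi,W,\beta_1,\beta_2$ are explicit expressions in the error function and the exponential. It remains to describe the nonlocal operations.

PROPOSITION 7.1. *A step of Algorithm 4.1 requires pointwise operations, one linear matrix initial value problem and two linear two point boundary value problems. Their dimensions are $O(n^2)$.*

*Proof.* Write the enlarged model operator as

$$dY=\mathsf AY\,dt+\mathsf Bu\,d\omega,\qquad Su=(\mathsf CY,EY(T)),$$

with zero initial state. Then $Ku=\mathsf B^Tp$, where

$$-\dot p=\mathsf A^Tp+\mathsf C^T\mathsf CY,\qquad p(T)=E^TEY(T). \tag{7.1}$$

This first boundary value problem gives $\sigma$.

By (2.1), $Gf=\mathsf B^Tp$, where (7.1) is now coupled with

$$dY=\mathsf AY\,dt+\mathsf B(f-D\mathsf B^Tp)\,d\omega .$$

This problem is uniquely solvable because $\mathcal A$ is invertible. If $\omega$ has atoms, then $p$ is still continuous, and the jumps of the homogeneous system are invertible shears. Compute its fundamental matrix. Variation of constants then expresses $G(t,s)$, for $s$ not later than $t$, as the inner product of a vector function of $t$ with a vector function of $s$. In particular this gives $V$ and $\tau$.

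After normalization we have $\gamma(t,s)=\psi(t)^T\varphi(s)$ for such $s$ and $t$, with vectors of length $O(n)$. By symmetry,

$$(\Gamma_1a)(t)=\psi(t)^T\int_{s\le t}\varphi\,a\,d\lambda+\varphi(t)^T\int_{s>t}\psi\,a\,d\lambda,$$

where the inequalities refer to time and the integrals run over all legs. The same formula holds for $\Gamma_2b$, with $\psi\otimes\psi$ and $\varphi\otimes\varphi$ in place of $\psi$ and $\varphi$.

Take these four indefinite integrals as unknowns. Equations (4.3) express $a$ and $b$ pointwise as affine functions of them. They therefore satisfy a linear differential system, with two of them vanishing initially and two at $T$. This second boundary value problem is equivalent to (4.3). □

For (1.1), the gradient $J'(u_i)$ in Algorithm 5.1 costs one further linear state and adjoint solve per outer iteration.

Our counts assume that the linear problems are solved exactly. The exponents 7 and 8 have not been optimized, and the step $\theta=cL^{-6}$ is a worst case choice. We have not tested the method numerically.
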